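\documentclass{amsart}
\usepackage{amssymb}

\title[Gaussian Limits of Magnetization under Metropolis-Hastings]{Gaussian Limits of Magnetization under Metropolis-Hastings Dynamics for Ferromagnets with Bounded Row Sums in a Nonzero Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bS}{{\bf S}}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\begin{document}

\begin{abstract}
We prove a functional central limit theorem for the magnetization of the stationary Metropolis-Hastings chain of any ferromagnetic Ising model whose interaction matrix has bounded row sums, at every fixed temperature and nonzero field. The magnetization, centered at its mean and scaled, is tight, and all its limit points are stationary Gaussian processes. For mean-field interactions we compute the covariance with a non-asymptotic error bound. In particular, the Ornstein-Uhlenbeck limit known for the Curie-Weiss model holds on all regular graphs whose degree diverges, however slowly. At inverse temperatures $\beta\ge1$, on regular graphs of bounded degree at least three, no limit point is Markov.
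\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A ferromagnetic Ising model on $n$ sites is the probability measure on $\bS:=\{-1,1\}^n$ given by
\begin{align}
\label{eqn:model}
\pi^n(x)=\frac{\exp[-\beta H^n(x)]}{Z_n},\qquad H^n(x)=-\frac12\sum_{i,j=1}^nJ_{ij}x_ix_j-h\sum_{i=1}^nx_i .
\end{align}
The inverse temperature $\beta>0$ and the field $h\ne0$ are fixed. The matrix $J=J^n$ is arbitrary, subject to
\begin{align}
\label{eqn:J}
J_{ij}=J_{ji}\ge0,\qquad J_{ii}=0,\qquad R_i:=\sum_jJ_{ij}\le R,
\end{align}
where $R\ge1$ does not depend on $n$. The choice $J_{ij}=1/n$ for $i\neq j$ gives the Curie-Weiss model. Other examples are lattices, block models, and the adjacency matrix of any $d$-regular graph divided by $d$. The total magnetization is $M(x):=\sum_ix_i$.

Such measures are commonly sampled by the Metropolis-Hastings algorithm. For the Curie-Weiss model with $\beta<1$, Bierkens and Roberts~\cite{BR} proved that the centered and scaled magnetization of the stationary chain converges to an Ornstein-Uhlenbeck process. Lu~\cite{Lu} extended this limit to $\beta>1$ and $h\neq0$. Both papers use the fact that the magnetization is itself a Markov chain. A finite-dimensional Markov description also underlies the quantitative long-time approximations of Prodhomme~\cite{Pro} for density-dependent chains. No such description is available for general $J$.

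Beyond the complete graph, Deb and Mukherjee~\cite{DM} showed that the static Curie-Weiss fluctuations in a nonzero field persist on regular graphs of degree $d\gg\sqrt n$. This threshold is sharp if one centers at the Curie-Weiss value. Shkolnikov and Yeung~\cite{SY} proved a dynamical result with the same threshold for interacting diffusions with independent initial values. Dynamical fluctuations of spin systems have been studied on lattices~\cite{HS,GVV}, for Kac potentials~\cite{DOPT}, and for finite-range systems on transitive graphs started from a constant configuration~\cite{DLLY}.

In this paper we show that \eqref{eqn:J} and $h\ne0$ are enough for the stationary magnetization process, centered at its mean, to be asymptotically Gaussian at every temperature. No symmetry, geometry, density or mixing assumption is made. We then identify the limit for mean-field interactions. The diffusion of \cite{BR,Lu} appears on every sequence of $d$-regular graphs with $d\to\infty$, and the main theorem of \cite{Lu} is a special case of our results. For $\beta\ge1$ and $d\geq3$, the condition $d\to\infty$ is also necessary for a Markov limit.

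Several ingredients are classical. Normality of $M$ at a single time follows from the Lee-Yang theorem~\cite{IS,LPRS}. The variance comparison in Lemma~\ref{lem:variance} goes back to Newman~\cite{New}. We use the martingale method of Holley and Stroock~\cite{HS}, together with analytic vectors in the sense of Nelson~\cite{Nel}, estimated in a scale of norms in the manner of Ovsyannikov. The main new ingredient is a cumulant bound for \emph{nonlinear} observables that is uniform over the class \eqref{eqn:J}. Bounds of this kind were obtained in \cite{DF} on $\mathbb Z^d$, in a strong field or, without field, at very high or very low temperature.

The setting and the theorems are given in Sec.~\ref{sec:results}. The cumulant inequalities are derived in Sec.~\ref{sec:cumulant} and applied to the dynamics in Sec.~\ref{sec:dynamics}. The covariance of the limit is studied in Sec.~\ref{sec:covariance}.

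\section{Gaussian and Diffusion Approximations to Magnetization}
\label{sec:results}

Reversing all spins changes the signs of $h$ and $M$, so we assume $h>0$ from now on. We write $\pi(F)$, $\Var$ and $\Cov$ for means, variances and covariances under $\pi=\pi^n$. Constants $C$, and those implicit in $O(\cdot)$, depend on $\beta,h,R$ and on any parameters indicated, but never on $n$ or $J$.

\subsection{Magnetization in Equilibrium}

Let $m_0\in[0,1]$ and $\mu\in[0,1]^n$ solve the Curie-Weiss equation and its vector analogue,
\begin{align}
\label{eqn:mf}
m_0=\tanh\beta(h+m_0),\qquad \mu_i=\tanh\beta(h+(J\mu)_i),\quad 1\le i\le n.
\end{align}
By concavity, $m_0$ is unique and $\beta(1-m_0^2)<1$. Existence and uniqueness of $\mu$ are part of Lemma~\ref{lem:stability}. Fluctuations will be controlled by the following two results.

\begin{pro}[Lee-Yang \cite{LY}]
\label{pro:LY}
If $J$ is symmetric with nonnegative entries, then
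\[
Z(b):=\sum_{x\in\bS}\exp\Big(\frac\beta2x\cdot Jx+b\cdot x\Big)\neq0
\]
for all $b\in\mathbb C^n$ such that $\operatorname{Re}b_i>0$ for every $i$.
\end{pro}

\begin{pro}[FKG \cite{FKG}]
\label{pro:FKG}
Under \eqref{eqn:model} and \eqref{eqn:J}, $\Cov(F,G)\ge0$ whenever $F$ and $G$ are nondecreasing in each coordinate.
\end{pro}

\subsection{Metropolis-Hastings Algorithm}

Let $x^i$ be $x$ with spin $i$ reversed, and let $\phi_i(x):=h+(Jx)_i$. Then $\pi(x^i)/\pi(x)=e^{-2\beta x_i\phi_i(x)}$. At rate $n$, the algorithm proposes to reverse a uniformly chosen spin. Its generator is
\begin{align}
\label{eqn:generator}
LF(x)=\sum_ic_i(x)[F(x^i)-F(x)],\qquad c_i(x)=a(x_i\phi_i(x)),
\end{align}
with the acceptance rule $a(u)=1\wedge e^{-2\beta u}$. Let $P_t=e^{tL}$, and let $X^n$ be the chain started from $\pi^n$.

Put $\nabla_iF(x):=x_i[F(x)-F(x^i)]/2$, which does not depend on $x_i$, and $\Lip(F):=\max_i\|\nabla_iF\|_\infty$. The chain is reversible, with Dirichlet form
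\[
\cE(F,G):=-\pi(F\,LG)=2\sum_i\pi(c_i\nabla_iF\,\nabla_iG),\qquad \cE(F):=\cE(F,F).
\]

\subsection{Centered and Scaled Magnetization}

We study
\[
\eta^n(x):=n^{-1/2}[M(x)-\pi(M)],\qquad Y^n(t):=\eta^n(X^n(t)).
\]
In general $Y^n$ is not Markov. Let $\nu_n$ be the spectral measure of $-L$ associated with the vector $\eta^n\in L^2(\pi)$. It is a finite measure on $[0,\infty)$, and
\[
V_n(t):=\E[Y^n(0)Y^n(t)]=\int e^{-\lambda t}\,\nu_n(d\lambda),\qquad t\ge0 .
\]

\subsection{Approximation Theorems}

\begin{thm}
\label{thm:main}
Suppose $\beta>0$, $h>0$, and $J^n$ satisfies \eqref{eqn:J}. Then $(Y^n)$ is tight in $D([0,\infty),\Real)$, and $(\nu_n)$ is weakly relatively compact. Along any subsequence on which $\nu_n\to\nu$, the process $Y^n$ converges weakly to the continuous, centered, stationary Gaussian process $Y$ with
\[
\E[Y(s)Y(t)]=\int e^{-\lambda|t-s|}\,\nu(d\lambda),
\]
and $\nu((0,\infty))>0$. In particular, $Y^n$ converges weakly if and only if $V_n$ converges pointwise.
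\end{thm}

The distance of $J$ from a mean-field interaction, and from a regular one, is measured by
\[
\alpha_n:=\frac1n\sum_{i,j}J_{ij}^2,\qquad \rho_n:=\frac1n\sum_i(R_i-1)^2 .
\]
Let $\one$ be the vector of ones, and define
\begin{gather*}
K:=\diag\Big(\frac1{1-\mu_i^2}\Big)-\beta J,\qquad \Lambda:=\diag\big(2(1-\mu_i)\big),\\
\sigma:=2\sqrt{1-m_0},\qquad \ell:=\frac1{1+m_0}-\beta(1-m_0),\qquad v:=\frac{\sigma^2}{4\ell}=\Big(\frac1{1-m_0^2}-\beta\Big)^{-1}.
\end{gather*}

\begin{thm}
\label{thm:meanfield}
Under the assumptions of Theorem~\ref{thm:main}, $K$ is invertible, and for all $n$ and $0\le t\le T$,
\begin{align}
\big|V_n(t)-n^{-1}\one\cdot K^{-1}e^{-tK\Lambda}\one\big|&\le C_T\sqrt{\alpha_n},\label{eqn:cov1}\\
\big|V_n(t)-ve^{-2\ell t}\big|&\le C_T\sqrt{\alpha_n+\rho_n}.\label{eqn:cov2}
\end{align}
If $\alpha_n+\rho_n\to0$, then $Y^n$ converges weakly in $D([0,\infty),\Real)$ to the stationary solution of
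\begin{align}
\label{eqn:OU}
dY(t)=-2\ell\,Y(t)\,dt+\sigma\,dB(t),
\end{align}
where $B$ is a standard Brownian motion. If moreover $n\alpha_n+\sum_i|R_i-1|=o(\sqrt n)$, the centering $\pi(M)$ may be replaced by $nm_0$.
\end{thm}

In the Curie-Weiss model, $\rho_n=n^{-2}$ and $n\alpha_n+\sum_i|R_i-1|\le2$. Thus Theorem~\ref{thm:meanfield} contains the diffusion limit of \cite{Lu}, with its original centering. (The drift in \eqref{eqn:OU} has the sign of the generator used there.) For $d$-regular graphs, $\alpha_n=1/d$ and $\rho_n=0$, and the next result shows that the hypothesis $\alpha_n\to0$ is then sharp.

\begin{thm}
\label{thm:sharp}
Suppose $\beta\ge1$ and $h>0$. Let $d_nJ^n$ be the adjacency matrix of a simple $d_n$-regular graph on $n$ vertices, with $d_n\ge3$. If $d_n\to\infty$, then $Y^n$ converges weakly to the stationary solution of \eqref{eqn:OU}. If $(d_n)$ is bounded, then every limit point of $(Y^n)$ is Gaussian and none is Markov. Hence $Y^n$ converges to a Markov process if and only if $d_n\to\infty$.
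\end{thm}

\section{Non-Asymptotic Cumulant Inequalities}
\label{sec:cumulant}

Every function on $\bS$ has a unique expansion $F=\sum_Af_Ax_A$, where $A\subseteq\{1,\dots,n\}$ and $x_A:=\prod_{i\in A}x_i$. For $r\ge0$, define the seminorm
\[
\|F\|_{(r)}:=\max_i\sum_{A\ni i}|f_A|e^{r|A|}.
\]
Note that $\Lip(F)\le\|F\|_{(0)}$. Let $\Omega_\delta:=\{b\in\mathbb C^n:\operatorname{Re}b_i>\delta\text{ for all }i\}$, and
\[
\langle F\rangle_b:=Z(b)^{-1}\sum_xF(x)\exp\Big(\frac\beta2x\cdot Jx+b\cdot x\Big).
\]
By Proposition~\ref{pro:LY}, this is holomorphic on $\Omega_0$. At $b=\beta h\one$ it equals $\pi(F)$. We write $\partial_B:=\prod_{i\in B}\partial/\partial b_i$.

\begin{lem}
\label{lem:bounded}
For $\delta>0$ and $b\in\Omega_\delta$, we have $|\langle x_A\rangle_b|\le C_\delta^{|A|}$. Also, $\pi(x_i)\ge0$ for all $i$.
\end{lem}
\begin{proof}
Split the sum according to $x_i$, so that $Z=e^{b_i}Z_++e^{-b_i}Z_-$ with $Z_\pm$ independent of $b_i$. Here $Z_+$ is the partition function of the other spins in the fields $b_j+\beta J_{ij}$, so $Z_+\ne0$. Since $Z\neq0$ for every $b_i$ in the right half plane, $|Z_-|\le|Z_+|$. For $b=\beta h\one$ this gives $\pi(x_i)\ge0$. With $y_i:=(1+x_i)/2$, it also gives
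\[
|\langle y_i\rangle_b|=|1+e^{-2b_i}Z_-/Z_+|^{-1}\le(1-e^{-2\delta})^{-1}.
\]
If $G$ does not depend on $x_i$, then $\langle y_iG\rangle_b$ is $\langle y_i\rangle_b$ times the mean of $G$ in the model defining $Z_+$. The fields of that model again have real parts above $\delta$. By induction, $|\langle\prod_{i\in A}y_i\rangle_b|\le(1-e^{-2\delta})^{-|A|}$. Now expand $x_A=\prod_{i\in A}(2y_i-1)$.
\end{proof}

The next lemma is a Cauchy estimate whose constant does not depend on the dimension.

\begin{lem}
\label{lem:cauchy}
Let $g$ be holomorphic near the closed polydisc of radius $r$ about $b\in\mathbb C^n$, with $|g|\le1$ on that polydisc. Let $p\ge1$, and let the weights $w_B\ge0$, indexed by sets of size $p$, satisfy $\sum_{B\ni i}w_B\le1$ for every $i$. Then
\[
\sum_{|B|=p}w_B|\partial_Bg(b)|\le4p\,r^{-p}.
\]
\end{lem}
\begin{proof}
The homogeneous part of degree $p$ of the Taylor series of $g$ at $b$ is
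\[
g_p(z)=\frac1{2\pi}\int_0^{2\pi}g(b+e^{\ii\theta}z)e^{-\ii p\theta}d\theta ,
\]
so $|g_p(z)|\le1$ when $\|z\|_\infty\le r$. Let $\mathcal M$ be a family of pairwise disjoint sets of size $p$, and fix a number $\omega_B$ of modulus one for each $B\in\mathcal M$. Independently for each $B\in\mathcal M$, choose $(z_i)_{i\in B}$ uniformly subject to $|z_i|=r$ and $\prod_{i\in B}z_i=r^p\omega_B$. Set the other coordinates to zero.

A monomial in $z$ has mean zero unless its exponents are constant on each $B\in\mathcal M$ and vanish elsewhere. In degree $p$, only the monomials $\prod_{i\in B}z_i$ with $B\in\mathcal M$ have this property. So $\E g_p(z)=r^p\sum_{B\in\mathcal M}\omega_B\partial_Bg(b)$, and a suitable choice of the $\omega_B$ yields
\begin{align}
\label{eqn:matching}
\sum_{B\in\mathcal M}|\partial_Bg(b)|\le r^{-p}.
\end{align}

Now select each set $B$ of size $p$ independently with probability $w_B/(2p)$. Let $\mathcal M$ consist of the selected sets that meet no other selected set. The sets meeting $B$ have total weight at most $p$, so $B\in\mathcal M$ with probability at least $w_B/(4p)$. Take expectations in \eqref{eqn:matching}.
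\end{proof}

\begin{lem}
\label{lem:variance}
For real $b\in\Omega_\delta$ and $w\in\Real^n$, the variance of $w\cdot x$ under $\langle\cdot\rangle_b$ is at most $C_\delta\|w\|_2^2$. For every $F:\bS\to\Real$, we have $\Var F\le Cn\Lip(F)^2$.
\end{lem}
\begin{proof}
The covariance matrix of the spins has entries $\partial\langle x_i\rangle_b/\partial b_j$. By Lemma~\ref{lem:bounded} and Lemma~\ref{lem:cauchy} with $p=1$, its absolute row sums are at most $C_\delta$. It is symmetric, so its operator norm is at most $C_\delta$. In particular $\Var M\le Cn$. The two functions $\Lip(F)M\pm F$ are nondecreasing, and Proposition~\ref{pro:FKG} gives $\Var F\le\Lip(F)^2\Var M$.
\end{proof}

\begin{lem}
\label{lem:cumulant}
Suppose that $\|F\|_{(0)}\le1$ and that $f_A=0$ for $|A|>q$. For every $k\ge2$, the $k$th cumulant of $F$ under $\pi$ satisfies $|\kappa_k(F)|\le C_{k,q}\,n$.
\end{lem}
\begin{proof}
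For $b\in\Omega_0$ and $t$ near $0$, put
\[
Z(t,b):=Z(b)\langle e^{tF}\rangle_b,\qquad g_A(t,b):=\frac{\langle x_Ae^{tF}\rangle_b}{\langle e^{tF}\rangle_b},\qquad g_A^{(k)}(b):=\partial_t^kg_A(0,b).
\]
Each $g_A^{(k)}$ is holomorphic on $\Omega_0$. We claim that
\begin{align}
\label{eqn:claim}
|g_S^{(k)}(b)|\le C_{k,q,\delta}\qquad\text{for all }\delta>0,\ b\in\Omega_\delta,\ |S|\le q .
\end{align}
For $k=0$ this is Lemma~\ref{lem:bounded}.

With $Z=Z(t,b)$, we have $\partial_AZ=Zg_A$. Both $Z$ and $Zg_S$ solve $\partial_tu=\sum_Af_A\partial_Au$. Leibniz's rule therefore gives
\[
\partial_tg_S=\sum_Af_A\sum_{\emptyset\ne B\subseteq A}g_{A\setminus B}\,\partial_Bg_S .
\]
Differentiating $k$ more times at $t=0$, we obtain
\[
g_S^{(k+1)}=\sum_{j=0}^k\binom kj\sum_Af_A\sum_{\emptyset\ne B\subseteq A}g^{(k-j)}_{A\setminus B}\,\partial_Bg_S^{(j)} .
\]
Suppose that \eqref{eqn:claim} holds up to order $k$. Then, on $\Omega_\delta$,
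\[
|g_S^{(k+1)}|\le C_{k,q,\delta}\sum_{j=0}^k\sum_{p=1}^q\sum_{|B|=p}w_B|\partial_Bg_S^{(j)}|,\qquad w_B:=\sum_{A\supseteq B}|f_A| .
\]
These weights satisfy $\sum_{B\ni i}w_B\le2^q$. Apply Lemma~\ref{lem:cauchy} with $r=\delta/2$, using \eqref{eqn:claim} on $\Omega_{\delta/2}$. This proves \eqref{eqn:claim} at order $k+1$.

Finally, $\kappa_k(F)=\sum_{A\ne\emptyset}f_Ag_A^{(k-1)}(\beta h\one)$ for $k\geq 2$, and $\sum_{A\neq\emptyset}|f_A|\le n$.
\end{proof}

A sequence $(\xi_n)$ of centered random variables with bounded variances will be called \emph{asymptotically normal} if $\E e^{\ii\theta\xi_n}-e^{-\theta^2\E\xi_n^2/2}\to0$ for every real $\theta$. This property is preserved under limits in the norm $\sup_n\|\xi_n\|_{L^2}$.

\begin{lem}
\label{lem:static}
If $\sup_n\|F_n\|_{(1/2)}<\infty$, then $n^{-1/2}[F_n-\pi(F_n)]$ is asymptotically normal under $\pi^n$.
\end{lem}
\begin{proof}
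Let $F_{n,q}$ consist of the terms of $F_n$ with $|A|\le q$. By Lemma~\ref{lem:cumulant}, $n^{-1/2}[F_{n,q}-\pi(F_{n,q})]$ has bounded variance, and its cumulants of order at least three tend to zero. It is asymptotically normal by the method of moments. Moreover, $\Lip(F_n-F_{n,q})\le e^{-q/2}\|F_n\|_{(1/2)}$. By Lemma~\ref{lem:variance}, $\sup_nn^{-1}\Var(F_n-F_{n,q})\to0$ as $q\to\infty$.
\end{proof}

\section{Gaussian Approximation of the Dynamics}
\label{sec:dynamics}

The Metropolis-Hastings rule is not differentiable at $0$. The first lemma allows us to replace it by a smooth rule, with an error that is uniform in $n$.

\begin{lem}
\label{lem:compare}
Let $c_i'$ be flip rates that are reversible for $\pi$ and satisfy $|c_i'-c_i|\le\eps c_i$, where $\eps\le\frac12$. Then their semigroup satisfies $\|P_t-P_t'\|_{L^2(\pi)\to L^2(\pi)}\le\eps$ for all $t\geq0$.
\end{lem}
\begin{proof}
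We have $|\cE(F,G)-\cE'(F,G)|\le\eps\,\cE(F)^{1/2}\cE(G)^{1/2}$ and $\cE(F)\le2\cE'(F)$. Also $\int_0^\infty\cE(P_sF)ds\le\frac12\pi(F^2)$, and the same holds for $\cE'$ and $P'$. Since $P_t-P_t'=\int_0^tP_s(L-L')P'_{t-s}\,ds$,
\begin{align*}
|\pi(G\,(P_t-P_t')F)|&\le\eps\Big(\int_0^t\cE(P_sG)ds\Big)^{1/2}\Big(2\int_0^t\cE'(P_s'F)ds\Big)^{1/2}\\
&\le\eps\,\pi(G^2)^{1/2}\pi(F^2)^{1/2}.\qedhere
\end{align*}
\end{proof}

Call $a$ an \emph{analytic rule} if it is entire, positive on $[-R-h,R+h]$, and satisfies $a(u)=e^{-2\beta u}a(-u)$. The last identity makes \eqref{eqn:generator} reversible for $\pi$. In the next two lemmas, $c_i$, $L$, $X^n$ and $Y^n$ are defined from a fixed analytic rule, on which the constants may depend. Put $\Gamma(F):=4\sum_ic_i(\nabla_iF)^2$.

\begin{lem}
\label{lem:analytic}
For an analytic rule, there is a constant $C_0$ such that $\|L^kM\|_{(1/2)}\le e\,(C_0k)^k$ for all $k\ge1$. Moreover, $\Var\Gamma(F)\le Cn\|F\|_{(1/2)}^4$ for all $F$.
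\end{lem}
\begin{proof}
For $G=\sum_Bg_Bx_B$, let $[G]:=\sum_B|g_B|e^{|B|}$ and $[G]_j:=\sum_{B\ni j}|g_B|e^{|B|}$. Since $x_Ax_B=x_{A\triangle B}$,
\[
[GG']\le[G][G'],\qquad [GG']_j\le[G]_j[G']+[G][G']_j .
\]
The function $u_i:=x_i\phi_i$ satisfies $[u_i]\le e^2(h+R)=:U$ and $\sum_i[u_i]_j\le2U$. If $a(u)=\sum_ka_ku^k$, it follows that
\begin{align}
\label{eqn:rates}
[c_i]\le\sum_k|a_k|U^k\le C_1,\qquad \sum_i[c_i]_j\le2\sum_kk|a_k|U^k\le C_1
\end{align}
for a constant $C_1$.

Write $c_i=\sum_Bc_{i,B}x_B$. Then $LF=-2\sum_Af_A\sum_{i\in A}\sum_Bc_{i,B}\,x_{A\triangle B}$. If $j\in A\triangle B$, then $j\in A$ or $j\in B$. We use the first bound of \eqref{eqn:rates} in the first case and the second bound in the second. For $0\le r'<r\le1$ this gives
\[
\|LF\|_{(r')}\le2C_1\max_j\sum_{A\ni j}|A||f_A|e^{r'|A|}+2C_1\|F\|_{(r')}\le\frac{4C_1}{r-r'}\|F\|_{(r)} .
\]
Start from $\|M\|_{(1)}=e$ and go from $r=1$ to $r=\frac12$ in $k$ equal steps. This proves the first assertion, with $C_0=8C_1$.

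For the second, we have $\|\nabla_iF\|_\infty\le\|F\|_{(1/2)}$ and
\[
\sum_i\|\nabla_j\nabla_iF\|_\infty\le\sum_{A\ni j}|A||f_A|\le\|F\|_{(1/2)} .
\]
By \eqref{eqn:rates}, $\|c_i\|_\infty\le C_1$ and $\sum_i\|\nabla_jc_i\|_\infty\le C_1$. Hence $\Lip(\Gamma(F))\le12C_1\|F\|_{(1/2)}^2$, and Lemma~\ref{lem:variance} applies.
\end{proof}

\begin{lem}
\label{lem:fdd}
For an analytic rule, every finite linear combination $\sum_l\theta_lY^n(t_l)$ is asymptotically normal.
\end{lem}
\begin{proof}
Let $F_k:=L^k(M-\pi(M))$ and $Y_k(t):=n^{-1/2}F_k(X^n(t))$, so that $Y_0=Y^n$. By Dynkin's formula,
\[
N_k(t):=Y_k(t)-Y_k(0)-\int_0^tY_{k+1}(s)\,ds
\]
is a martingale. Call a sequence $(\xi_n)$ \emph{elementary} if
\[
\xi_n=\xi_n^0+N(T),\qquad \xi_n^0=\sum_k\gamma_kY_k(0),\qquad N(t)=\sum_k\int_0^tw_k(s)\,dN_k(s).
\]
Here the sums are finite, and $T$, the numbers $\gamma_k$ and the bounded measurable functions $w_k$ are deterministic and independent of $n$. Elementary sequences form a vector space.

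\emph{Step 1: elementary sequences are asymptotically normal.} Put $G_s:=\sum_kw_k(s)F_k$. By Lemma~\ref{lem:analytic}, $\|G_s\|_{(1/2)}$ is bounded uniformly in $s$ and $n$. The martingale $N$ is a compensated sum of jumps. A flip of spin $i$ at time $s$ from state $x$ produces the jump $\Delta_i(s,x)=-2n^{-1/2}x_i\nabla_iG_s(x)$, which is uniformly of order $n^{-1/2}$. Consequently $\exp(\ii\theta N(t)-\Psi(t))$ is a martingale, where
\[
\Psi(t):=\int_0^t\sum_ic_i(X^n(s))\big(e^{\ii\theta\Delta_i}-1-\ii\theta\Delta_i\big)(s,X^n(s))\,ds .
\]
The variable $\Psi(T)$ is bounded uniformly in $n$. Up to an error of order $n^{-1/2}$, it equals
\[
-\frac{\theta^2}{2}\cdot\frac1n\int_0^T\Gamma(G_s)(X^n(s))\,ds .
\]
The second factor has mean $\E N(T)^2$. By stationarity and Lemma~\ref{lem:analytic}, its variance is of order $1/n$. Thus $\Psi(T)+\theta^2\E N(T)^2/2\to0$ in $L^2$, and
\begin{align*}
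\E e^{\ii\theta\xi_n}&=e^{-\theta^2\E N(T)^2/2}\,\E\big[e^{\ii\theta\xi_n^0}e^{\ii\theta N(T)-\Psi(T)}\big]+o(1)\\
&=e^{-\theta^2\E N(T)^2/2}\,\E e^{\ii\theta\xi_n^0}+o(1).
\end{align*}
Lemma~\ref{lem:static} applies to $\xi_n^0$, and $\xi_n^0$ is orthogonal to $N(T)$. This completes Step 1.

\emph{Step 2: approximation by elementary sequences.} Let $\mathcal G$ be the closure of the elementary sequences in the norm $\sup_n\|\cdot\|_{L^2}$. It is a vector space of asymptotically normal sequences, and it contains $Y_k(0)$ for every $k$. Repeated integration by parts gives, for $p\ge1$,
\begin{align*}
Y_k(t+s)={}&\sum_{j<p}\frac{s^j}{j!}Y_{k+j}(t)+\sum_{j<p}\int_t^{t+s}\frac{(t+s-u)^j}{j!}\,dN_{k+j}(u)\\
&+\int_t^{t+s}\frac{(t+s-u)^{p-1}}{(p-1)!}Y_{k+p}(u)\,du .
\end{align*}
By stationarity and Lemmas~\ref{lem:variance} and \ref{lem:analytic}, the $L^2$ norm of the last term is at most
\[
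C\,\frac{s^p}{p!}\,(C_0(k+p))^{k+p}\le C\,s^p(eC_0)^{k+p}(k+p)^k .
\]
If $s<1/(eC_0)$, this tends to zero as $p\to\infty$, uniformly in $n$. So if $Y_k(t)\in\mathcal G$ for all $k$, then $Y_k(t+s)\in\mathcal G$ for all $k$. The bound on $s$ depends on neither $k$ nor $t$. Therefore $Y_0(t)\in\mathcal G$ for every $t\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We return to the Metropolis-Hastings rule, which can be written $a(u)=e^{-\beta|u|}e^{-\beta u}$. Given $0<\eps\le\frac12$, choose an even real polynomial $Q$ with $|Q(u)-e^{-\beta|u|}|\le\eps e^{-\beta|u|}$ on $[-R-h,R+h]$. Then $Q(u)e^{-\beta u}$ is an analytic rule, and its rates satisfy the hypothesis of Lemma~\ref{lem:compare}.

For $t_1<\dots<t_k$ and $f_l:=e^{\ii\theta_l\eta^n}$,
\[
\E\exp\Big(\ii\sum_l\theta_lY^n(t_l)\Big)=\pi\big(f_1P_{t_2-t_1}(f_2\cdots P_{t_k-t_{k-1}}f_k)\big).
\]
The semigroups and the multiplications by $f_l$ are contractions of $L^2(\pi)$. Passing to the analytic rule therefore changes this expression by at most $k\eps$. It changes each $V_n(t)$ by at most $\eps V_n(0)\le C\eps$. Apply Lemma~\ref{lem:fdd}, let $n\to\infty$, and then let $\eps\to0$. We conclude that $\sum_l\theta_lY^n(t_l)$ is asymptotically normal for the Metropolis-Hastings chain as well.

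Next, $LM=-2\sum_ix_ic_i$, and $a$ is $2\beta$-Lipschitz. Hence $\Lip(LM)\le2+4\beta R$. By Lemma~\ref{lem:variance},
\begin{align}
\label{eqn:moments}
\int d\nu_n\le C,\qquad\int\lambda^2d\nu_n=\frac{\Var(LM)}n\le C,\qquad\int\lambda^3d\nu_n=\frac{\cE(LM)}n\le C .
\end{align}
So $(\nu_n)$ is relatively compact. Since $\int\lambda\,d\nu_n=2n^{-1}\sum_i\pi(c_i)\ge2e^{-2\beta(R+h)}$, every limit point charges $(0,\infty)$.

The process $Y^n(t)-n^{-1/2}\int_0^tLM(X^n(s))ds$ is a martingale whose predictable quadratic variation grows at rate at most $4$. Let $\tau\le T$ be a stopping time and let $\delta\le1$. By the Cauchy-Schwarz inequality and \eqref{eqn:moments},
\begin{align*}
\E|Y^n(\tau+\delta)-Y^n(\tau)|&\le2\sqrt\delta+\sqrt\delta\,\Big(\frac1n\,\E\int_0^{T+1}LM(X^n(s))^2ds\Big)^{1/2}\\
&\le C_T\sqrt\delta .
\end{align*}
The marginals have bounded variance, so $(Y^n)$ is tight by Aldous's criterion~\cite{Ald}. The jumps have size $2n^{-1/2}$, so all limit points are continuous. If $\nu_n\to\nu$, then $V_n(t)\to\int e^{-\lambda t}d\nu$, and asymptotic normality identifies the finite-dimensional distributions of the limit. The last assertion of the theorem follows because $\nu$ is determined by its Laplace transform.
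\end{proof}

\section{Non-Asymptotic Covariance Estimates}
\label{sec:covariance}

Put $f(u):=\tanh\beta(h+u)$ and $s_i:=\sum_jJ_{ij}^2$, so that $\sum_is_i=n\alpha_n$ and $s_i\le R^2$. The function $f$, absolute values and inequalities are applied to vectors and matrices entrywise. Note that $J$ has norm at most $R$ on $\ell^1$, $\ell^2$ and $\ell^\infty$.

\begin{lem}
\label{lem:stability}
The equation $\mu=f(J\mu)$ has a unique solution in $[0,1]^n$. For $y\in[0,1]^n$ and $p\in\{1,2\}$,
\[
\|y-\mu\|_p\le C\|y-f(Jy)\|_p .
\]
The matrix $K$ is invertible, and $K$, $K^{-1}$ and $\Lambda$ have norms at most $C$ on $\ell^2$ and $\ell^\infty$.
\end{lem}
\begin{proof}
A solution exists by Brouwer's theorem, and $\tau:=f(0)\le\mu_i\le f(R)<1$. Let $g_i:=(\mu_i-\tau)/(J\mu)_i\in[0,\beta]$ if $R_i>0$, and $g_i:=0$ otherwise. The function $f$ is increasing and concave on $[0,\infty)$. So, when $R_i>0$,
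\[
|f(u)-\mu_i|\le g_i|u-(J\mu)_i|\quad\text{for }u\ge0,\qquad\text{and}\qquad \beta(1-\mu_i^2)\le g_i .
\]

The nonnegative matrix $U:=\diag(g)J$ satisfies $U\mu=\mu-\tau\one\le(1-\tau)\mu$. Hence the row sums of $U^k$ are at most $(1-\tau)^k/\tau$. For $k\geq1$ the transpose of $U^k$ is $JU^{k-1}\diag(g)$, so the column sums also decay geometrically. Thus $\sum_{k\geq0}U^k$ has norm at most $C$ on $\ell^1$ and $\ell^\infty$, and therefore on $\ell^2$.

We have $|y-\mu|\le|y-f(Jy)|+U|y-\mu|$. Iterating this inequality proves the stated bound, and with it uniqueness. Finally, let $W:=\diag(1-\mu_i^2)$. Then $0\le\beta WJ\le U$, so $K^{-1}=\sum_{k\geq0}(\beta WJ)^kW$ exists and is bounded. The bounds on $K$ and $\Lambda$ are immediate.
\end{proof}

\begin{lem}
\label{lem:means}
Let $m_i:=\pi(x_i)$ and $\chi_i:=\Cov(x_i,M)$. Then
\[
\|m-\mu\|_1\le Cn\alpha_n,\qquad \|K\chi-\one\|_2^2\le Cn\alpha_n,
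\]
and for every $w\in[-1,1]^n$,
\begin{align}
\label{eqn:fields}
\sum_j\pi\Big[\Big(\sum_iJ_{ji}w_i(x_i-\mu_i)\Big)^2\Big]\le Cn\alpha_n .
\end{align}
\end{lem}
\begin{proof}
For a scalar $b\in[\beta h/2,3\beta h/2]$, let $m_i(b):=\langle x_i\rangle_{b\one}$ and
\[
e_i(b):=m_i(b)-\tanh\big(b+\beta(Jm(b))_i\big).
\]
Conditioning on the other spins gives $m_i(b)=\langle\tanh(b+\beta(Jx)_i)\rangle_{b\one}$. By Lemma~\ref{lem:variance}, $(Jx)_i$ has variance at most $Cs_i$. A second-order Taylor expansion about its mean shows that $|e_i(b)|\le Cs_i$. By Lemma~\ref{lem:bounded}, $m\in[0,1]^n$. Lemma~\ref{lem:stability} therefore yields $\|m-\mu\|_1+\|m-\mu\|_2^2\le Cn\alpha_n$. The $j$th term of \eqref{eqn:fields} is at most $Cs_j+(J|m-\mu|)_j^2$, which proves \eqref{eqn:fields}.

By Lemma~\ref{lem:bounded} and Cauchy's estimate, $m_i'$ and $m_i''$ are bounded on the interval above. Hence $|e_i''|\le C$, and
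\[
|e_i'(\beta h)|\le Cs_i/\delta+C\delta\qquad\text{for }0<\delta\le\beta h/2 .
\]
Optimizing over $\delta$ gives $|e_i'(\beta h)|\le C\sqrt{s_i}$. On the other hand, $m_i'(\beta h)=\chi_i$, so
\begin{align*}
e_i'(\beta h)&=\chi_i-\big(1-f((Jm)_i)^2\big)\big(1+\beta(J\chi)_i\big)\\
&=(1-\mu_i^2)(K\chi-\one)_i+O\big((J|m-\mu|)_i\big).
\end{align*}
The bound on $K\chi-\one$ follows.
\end{proof}

The following lemma says that the drift of a linear observable is almost linear.

\begin{lem}
\label{lem:drift}
For $w\in[-1,1]^n$, let $G_w:=L(w\cdot x)+(K\Lambda w)\cdot x$. Then, for all $s\ge0$,
\[
|\Cov(P_sM,G_w)|\le C(1+s)\,n\sqrt{\alpha_n}.
\]
\end{lem}
\begin{proof}
Let $\bar\phi_i:=h+(J\mu)_i\ge h$ and $\zeta_i:=|\phi_i-\bar\phi_i|$. By \eqref{eqn:fields}, $\sum_i\pi(\zeta_i^2)\le Cn\alpha_n$. By \eqref{eqn:mf}, $q_i:=e^{-2\beta\bar\phi_i}=(1-\mu_i)/(1+\mu_i)$.

We have $L(w\cdot x)=\sum_iw_i\psi(x_i,\phi_i)$, where $\psi(y,u):=-2y\,a(yu)$. The diagonal term satisfies
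\begin{align}
\label{eqn:diag}
\nabla_j\psi(x_j,\phi_j)=-1-e^{-2\beta|\phi_j|}=-\frac2{1+\mu_j}+O(\zeta_j).
\end{align}
For $y=\pm1$, the function $\psi(y,\cdot)$ is Lipschitz, and $\partial_u\psi(y,u)=2\beta(1+y)e^{-2\beta u}$ for $u>0$. Since $\bar\phi_i\ge h$, it follows that
\[
|\partial_u\psi(y,u)-2\beta(1+y)q_i|\le C|u-\bar\phi_i|\qquad\text{for all }u\ne0 .
\]
For $i\ne j$, the difference $\nabla_j\psi(x_i,\phi_i)$ is $J_{ij}$ times the average of $\partial_u\psi(x_i,\cdot)$ over an interval of length $2J_{ij}$ containing $\phi_i$. Therefore
\[
\nabla_j\psi(x_i,\phi_i)=J_{ij}\big[2\beta(1-\mu_i)+2\beta q_i(x_i-\mu_i)+O(\zeta_i+J_{ij})\big].
\]
Since $(K\Lambda w)_j=2w_j/(1+\mu_j)-2\beta\sum_iJ_{ji}(1-\mu_i)w_i$, the leading terms cancel, and
\[
\nabla_jG_w=2\beta\sum_iJ_{ji}w_iq_i(x_i-\mu_i)+O\big(\zeta_j+(J\zeta)_j+s_j\big).
\]
By \eqref{eqn:fields}, $\cE(G_w)\le Cn\alpha_n$.

Given the spins other than $x_i$, the mean of $c_i$ is $1-|\tanh\beta\phi_i|$. So $2\pi(c_i)=\Lambda_{ii}+O(\pi(\zeta_i))$, and by Lemma~\ref{lem:means},
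\begin{align*}
\Cov(M,G_w)&=-\cE(M,w\cdot x)+\chi\cdot K\Lambda w\\
&=\sum_iw_i\big[\Lambda_{ii}(K\chi)_i-2\pi(c_i)\big]=O(n\sqrt{\alpha_n}).
\end{align*}
Finally, $\Cov(P_sM,G_w)=\Cov(M,G_w)-\int_0^s\cE(P_uM,G_w)\,du$. Since $\cE(P_uM)\le\cE(M)\le2n$, the Cauchy-Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meanfield}]
Let $w(t):=e^{-tK\Lambda}\one$, so that $\|w(t)\|_\infty\le C_T$ for $t\le T$. The derivative in $s$ of $\Cov(P_sM,w(t-s)\cdot x)$ is $\Cov(P_sM,G_{w(t-s)})$. Integrating from $0$ to $t$ and using Lemma~\ref{lem:drift}, we get
\[
|nV_n(t)-\chi\cdot w(t)|\le C_T\,n\sqrt{\alpha_n}.
\]
By Lemmas~\ref{lem:stability} and \ref{lem:means}, $\|\chi-K^{-1}\one\|_2\le C\sqrt{n\alpha_n}$. This proves \eqref{eqn:cov1}.

Next, $|m_0-f(R_im_0)|\le\beta|R_i-1|$. Lemma~\ref{lem:stability} with $y=m_0\one$ gives
\[
\|\mu-m_0\one\|_1\le C\sum_i|R_i-1|,\qquad \|\mu-m_0\one\|_2\le C\sqrt{n\rho_n}.
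\]
Since $\ell=(1-m_0)/v$, both $K\one-v^{-1}\one$ and $K\Lambda\one-2\ell\one$ have $\ell^2$ norm at most $C\sqrt{n\rho_n}$. Now
\begin{align*}
K^{-1}\one-v\one&=K^{-1}(\one-vK\one),\\
w(t)-e^{-2\ell t}\one&=\int_0^te^{-2\ell s}e^{-(t-s)K\Lambda}(2\ell\one-K\Lambda\one)\,ds ,
\end{align*}
so these two vectors have $\ell^2$ norm at most $C_T\sqrt{n\rho_n}$. Thus \eqref{eqn:cov1} implies \eqref{eqn:cov2}.

The stationary solution of \eqref{eqn:OU} is the centered Gaussian process with covariance $ve^{-2\ell|t-s|}$. So weak convergence follows from \eqref{eqn:cov2} and Theorem~\ref{thm:main}. The statement on centering follows from
\[
|\pi(M)-nm_0|\le\|m-\mu\|_1+\|\mu-m_0\one\|_1\le C\Big(n\alpha_n+\sum_i|R_i-1|\Big).\qedhere
\]
\end{proof}

On graphs of bounded degree, by contrast, the drift stays far from linear.

\begin{lem}
\label{lem:lower}
Let $\beta\ge1$ and $h>0$, and let $dJ$ be the adjacency matrix of a simple $d$-regular graph with $d\ge3$. There is $c=c(\beta,h,d)>0$ such that $\Var(LM+\lambda M)\ge cn$ for every $\lambda\in\Real$.
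\end{lem}
\begin{proof}
Fix $i$, and for a neighbor $k\sim i$ put $u_k:=\phi_k-x_i/d$. By the identity in \eqref{eqn:diag},
\[
D_i:=\nabla_iLM=-1-e^{-2\beta|\phi_i|}+\sum_{k\sim i}\gamma(x_ku_k),\qquad\gamma(u):=a(u-\tfrac1d)-a(u+\tfrac1d).
\]
This depends only on the spins at distance one or two from $i$, of which there are at most $d^2$. Put $z:=e^{4\beta/d}-1>4/d$ and $\omega:=e^{-2\beta(1+h)}$. Then $\gamma(u)=0$ for $u\le-1/d$, and $\gamma(u)=ze^{-2\beta(u+1/d)}$ for $u\ge1/d$. In particular, $D_i(\one)=-1+(dz-1)\omega$. We show that $D_i$ takes two values differing by at least some $\delta=\delta(\beta,h,d)>0$.

Suppose first that $1+h\ge4/d$, and reverse one spin $j\ne i$ in the configuration $\one$. If $j\sim i$, then the term $-e^{-2\beta|\phi_i|}$ and the term $k=j$ each decrease by $z\omega$. For every common neighbor $k$ of $i$ and $j$, the new value of $u_k$ is $1+h-3/d\ge1/d$, and the $k$th term increases by $z^2\omega$. There are $d(d-1)$ such pairs $(j,k)$. Hence
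\[
\sum_{j\ne i}\big[D_i(\one^j)-D_i(\one)\big]=dz\omega\,[(d-1)z-2]>0,
\]
because $(d-1)z>8/3$. At most $d^2$ terms of the sum are nonzero, which gives $\delta$.

In the remaining case, $d=3$ and $h<1/3$. At $x=-\one$ we then have $x_ku_k=2/3-h>1/3$. Hence
\[
D_i(-\one)-D_i(\one)=(3z-1)\big(e^{-2\beta(1-h)}-\omega\big)>0,
\]
which again gives $\delta$.

Given all other spins, each spin takes either value with probability at least $p:=(1-f(1))/2$. So $\pi[(D_i+\lambda)^2]\ge p^{d^2}\delta^2/4$ for every $\lambda$. Choose greedily a set $I$ of at least $n/(d^2+1)$ vertices at mutual distances at least three. Conditionally on the spins outside $I$, the spins in $I$ are independent, each with variance at least $2p$. Moreover, $LM+\lambda M$ is an affine function of them, with coefficients $D_i+\lambda$. Therefore
\[
\Var(LM+\lambda M)\ge2p\sum_{i\in I}\pi[(D_i+\lambda)^2]\ge cn .\qedhere
\]
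\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $\alpha_n=1/d_n$ and $\rho_n=0$, so the case $d_n\to\infty$ follows from Theorem~\ref{thm:meanfield}.

Consider now any subsequence along which $d_n$ is bounded and $Y^n$ converges. Passing to a further subsequence, we may assume that $d_n=d$ and $\nu_n\to\nu$. By Theorem~\ref{thm:main}, the limit is Gaussian with covariance $V(t)=\int e^{-ut}\nu(du)$, and $V(0)>0$. By Lemma~\ref{lem:lower},
\[
\int(u-\lambda)^2\,\nu_n(du)=\frac1n\Var(LM+\lambda M)\ge c\qquad\text{for all }\lambda .
\]
The third moments in \eqref{eqn:moments} are bounded, so the same inequality holds for $\nu$. Thus $\nu$ is not concentrated at one point, and the Cauchy-Schwarz inequality gives $V(t)^2<V(0)V(2t)$ for $t>0$. A stationary Gaussian Markov process satisfies $V(t)^2=V(0)V(2t)$. Hence the limit is not Markov.
\end{proof}

\end{document}
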